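# A Tight Trade-off between Individual Fairness and Calibration on All Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to absolute constants, how much group fairness must be given up when individual fairness is enforced. We measure individual fairness by the Lipschitz constant $L$ of Dwork et al., and group fairness by calibration within groups. Let $\rho_G(L)$ be the least error with which an $L$-fair classifier recognizes membership in a group $G$.

We prove that a single $25L$-fair randomized score is at least as accurate as every $L$-fair score and has calibration error at most $5\rho_G(L)$ on every group $G$ simultaneously. There is no restriction on the dimension of the feature space or on the number or complexity of the groups. In the worst case over labels, a calibrated $L$-fair score must have error at least $\rho_G(L)/2$, even when $G$ is the only protected group. For finitely many groups, we learn such a score with nearly optimal sample size. For deterministic scores, the best general error bound is $\sqrt\rho$ up to a logarithmic factor.

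## 1 Introduction

Risk scores now inform decisions on credit, employment and bail, and two kinds of fairness are commonly demanded of them. Individual fairness asks that similar people receive similar distributions of outcomes (Dwork et al. 2012). Group fairness asks that a statistic behave properly on each protected group, a central example being calibration within groups (Kleinberg, Mullainathan, and Raghavan 2017). Since a few coarse groups can hide unfairness, group guarantees are often required on large overlapping families (Kearns et al. 2018). For calibration, this requirement is called multicalibration (Hébert-Johnson et al. 2018).

Jin et al. (2022) ask how group fairness responds when the degree of individual fairness is controlled. They use the generalized entropy (GE) index of Speicher et al. (2018) and find experimentally that its between-group term can move in either direction. We study the quantitative form of their question: "If a given degree of individual fairness is imposed, what is the best group fairness that can still be guaranteed?"

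GE depends only on the distribution of prediction errors, so it does not constrain how any two particular people are treated. We therefore impose the pairwise condition of Dwork et al., and we derive the consequences for GE afterwards.

For one group the answer is simple. A score can be calibrated on the group about as well as a fair classifier can tell members from non-members. The difficulty lies in serving many groups, because combining $k$ fair classifiers multiplies the Lipschitz constant by $k$. We show that $k$ can be replaced by an absolute constant, even for the family of all measurable groups.

The closest works on the compatibility of the two notions concern statistical parity. Dwork et al. (2012) relate the parity gap of a Lipschitz classifier on two groups to an earthmover distance. Xu and Strohmer (2024) study when optimal regression under parity is individually fair. Kim, Reingold, and Rothblum (2018) and Yona and Rothblum (2018) relax the Lipschitz condition so that it holds on average or for most pairs, whereas our scores satisfy it for every pair. We know of no earlier tight trade-off between individual fairness and multicalibration.

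Our learning algorithm follows the game-theoretic approach to multicalibration (Gupta et al. 2022; Haghtalab, Jordan, and Zhao 2023; Collina et al. 2026). Hedge (Freund and Schapire 1997) combines calibration tests, and the predictor responds to the combined test. The standard response, which goes back to Foster (1999), randomizes between two adjacent values where the test changes sign. It can change abruptly between similar individuals. Our main technical contribution is a multiscale response that is stable. We scale it by a slowly varying bound on local sensitivity, an idea from differential privacy (Nissim, Raskhodnikova, and Smith 2007).

Our contributions are as follows. (i) We characterize the multicalibration error that can be guaranteed under individual fairness, for every metric, population and family of groups. One score attains the bound for all groups with no loss of accuracy. (ii) We give an efficient learning algorithm for finite families, whose output is individually fair on the whole feature space. (iii) We show that deterministic scores can be quadratically worse, and that this gap is the largest possible up to a logarithmic factor.

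## 2 Problem Formulation

The following example shows why the two requirements conflict.

**Example 1.** A lender regards two applicants as similar if none of their $k$ features differs by much. Suppose that exactly those with above-median income repay. Calibration on the two income groups requires scores near 1 on one side of the median and near 0 on the other. Individual fairness forbids this for applicants close to the median, but they are a small part of the population. Now protect the two halves of every feature. When $k$ is large, almost every applicant is close to the boundary of some group, so the conflict can no longer be confined to a small set of people.

### 2.1 Individual Fairness

Let $d$ be a pseudometric on the feature space $\mathcal X$. We assume that $\mathcal X$ is separable and that its balls are measurable. Let $P$ be a distribution of $(x,y)\in\mathcal X\times\{0,1\}$ with marginal $P_x$.

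A *score* $\pi$ assigns to each $x$ a distribution $\pi(x)$ on $[0,1]$. We write $S$ for a draw from $\pi(x)$, independent of $y$ given $x$. The risk of $\pi$ is $R(\pi)=\mathsf E(S-y)^2$.

**Definition 1.** A score is *$L$-fair* if, for all $x,x'$ and all Borel sets $A$,
$$\pi(x)(A)\le e^{L\,d(x,x')}\,\pi(x')(A).$$

This is the stronger of the two conditions of Dwork et al. It implies the other, which says that the total variation distance between $\pi(x)$ and $\pi(x')$ is at most $L\,d(x,x')$. Smaller $L$ means stronger fairness.

A *classifier* is a $\{0,1\}$-valued score, identified with its acceptance probability $g(x)$. It is $L$-fair when $g$ and $1-g$ each change by a factor of at most $e^{Ld(x,x')}$ from $x$ to $x'$. For example, $1/(1+e^{-f})$ is $L$-fair whenever $f$ is $L$-Lipschitz.

### 2.2 Group Fairness

A *group* is a measurable set $G\subseteq\mathcal X$, identified with its indicator $1_G$. Our algorithm also handles fractional memberships $c:\mathcal X\to[0,1]$.

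**Definition 2.** The *calibration error* of $\pi$ on $c$ is
$$\mathrm{Cal}_c(\pi)=\mathsf E\,\big|\mathsf E[c(x)(y-S)\mid S]\big|=\sup_{\sigma}\ \mathsf E\big[c(x)\sigma(S)(y-S)\big],$$
where $\sigma$ ranges over measurable functions from $[0,1]$ to $[-1,1]$. The score is *calibrated* if $\mathrm{Cal}_{\mathcal X}(\pi)=0$.

The maximum of this quantity over a family is the usual multicalibration error.

### 2.3 The Trade-off Problem

Fix $d$, $P_x$ and a family $\mathcal G$ of groups that contains $\mathcal X$. The best group fairness that can be guaranteed under $L$-fairness, whatever the labels are, is
$$M_{\mathcal G}(L)=\sup_{P\text{ with marginal }P_x}\ \ \inf_{\pi\ L\text{-fair}}\ \ \sup_{G\in\mathcal G}\mathrm{Cal}_G(\pi).$$
We compare it with a quantity that involves one group at a time and no labels.

**Definition 3.** The *recognition error* of a group $G$ is
$$\rho_G(L)=\inf\big\{\mathsf E|g(x)-1_G(x)|:\ g\text{ is an }L\text{-fair classifier}\big\}.$$
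We write $\rho_{\mathcal G}(L)=\sup_{G\in\mathcal G}\rho_G(L)$.

## 3 Bounds on Group Unfairness under Individual Fairness

This section states the main result. All theorems are proved in the appendices.

**Theorem 1.** *For every $(\mathcal X,d)$, every $P$ and every $L>0$, there is a $25L$-fair score $\pi^*$ such that*

1. *$R(\pi^*)\le R(\pi)$ for every $L$-fair score $\pi$;*
2. *$\mathrm{Cal}_G(\pi^*)\le 5\rho_G(L)$ for every measurable $G\subseteq\mathcal X$.*

*In particular, $\pi^*$ is calibrated.*

No list of protected groups has to be chosen. The bound for each group depends only on its own recognition error, and it has no additive term that would swamp small groups. Without a fairness constraint, the conditional mean $\mathsf E[y\mid x]$ is both most accurate and calibrated on all groups. Theorem 1 supplies its individually fair counterpart.

**Theorem 2.** *If $y=1_G(x)$, every $L$-fair score satisfies $2\,\mathrm{Cal}_G(\pi)+\mathrm{Cal}_{\mathcal X}(\pi)\ge\rho_G(L)$. Consequently, for every $d$, $P_x$ and $\mathcal G\ni\mathcal X$,*
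$$\tfrac13\,\rho_{\mathcal G}(L)\ \le\ M_{\mathcal G}(L)\ \le\ 5\,\rho_{\mathcal G}(L/25).$$

Thus the two curves agree up to constant factors on both axes. In this sense, protecting a whole family is no harder than protecting its least recognizable member.

We now return to GE. Give each individual the benefit $b=b_0+a(S-y)$, where $b_0>a>0$, and let $\mu=\mathsf E b$. The index is $I_\alpha=\mathsf E f_\alpha(b/\mu)$, where $f_\alpha(1)=0$ and $f_\alpha''(t)=t^{\alpha-2}$. For a finite partition into groups $G_i$ of positive mass, the between-group term is $V=\sum_iP_x(G_i)f_\alpha(\mu_i/\mu)$, where $\mu_i=\mathsf E[b\mid G_i]$.

**Corollary 1.** *There are constants $C_1,C_2>0$, depending only on $\alpha,a,b_0$, for which the following hold.*

1. *For every partition, $\pi^*$ has $V\le C_1\sum_i\rho_{G_i}(L)^2/P_x(G_i)$. Its index $I_2$ is at most that of every $L$-fair score with $\mathsf ES=\mathsf Ey$.*
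2. *If $y=1_G(x)$, every $L$-fair score has $V\ge C_2\,P_x(G)P_x(G^c)\,\rho_G(L)^2$ on the partition $\{G,G^c\}$.*

## 4 Learning an Individually Fair Multicalibrated Score

Let $K\ge8$ be a power of two, and let $\Gamma=\{1/K,\dots,(K-1)/K\}$. The following lemma gives the stable response on which all our upper bounds rest.

**Lemma 1.** *There is a map from vectors $z\in(0,\infty)^\Gamma$ to distributions $Q_z$ of full support on $\Gamma$, computable in $O(K)$ arithmetic operations, with the following properties.*

*(a) If $|\ln z_v-\ln z'_v|\le u$ for all $v$, then $Q_z(v)\le e^{12u}Q_{z'}(v)$ for all $v$.*

*(b) If $|z_v-1/z_v|\le K$ for all $v$, then for every $y\in[0,1]$,*
$$\sum_{v\in\Gamma}Q_z(v)\,(z_v-1/z_v)\,(y-v)\le8.$$

Neither constant depends on $K$. This is what allows Theorem 1 to hold without logarithmic factors or additive error.

Algorithm 1 receives a fair classifier $g_c$ for each group. These classifiers do not depend on the labels, and Section 6 gives an explicit choice. The algorithm also receives a reference score whose accuracy is to be preserved, which may be a constant.

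**Algorithm 1: Hedge with a stable response**

**Input:** examples $(x_t,y_t)_{t=1}^n$; a finite nonempty family $\mathcal C$ of membership functions; an $L$-fair classifier $g_c$ for each $c\in\mathcal C$; an $L_0$-fair score $\pi_0$; parameters $\kappa,\varepsilon\in(0,1]$.

Let $K$ be the least power of two with $K\ge16/\varepsilon$. Set $N=|\mathcal C|2^K$, $\eta=\sqrt{8\ln N/(25n)}$, and
$$m_c=\min(g_c,1-g_c),\qquad e_c=|c-g_c|+4\kappa m_c.$$
Initialize $Z_0=Z_{c,v}=E_c=0$. For $t=1,\dots,n$:

1. Take weights that sum to one, with $w_0\propto e^{\eta Z_0}$ and $w_c\propto e^{-\eta E_c}\prod_{v}2\cosh(\eta Z_{c,v})$. Set $\bar\sigma_{c,v}=\tanh(\eta Z_{c,v})$.
2. For $x\in\mathcal X$ and $s\in[0,1]$, define
$$\phi_v(x,s)=w_0(s-v)+\sum_cw_c\bar\sigma_{c,v}g_c(x),\qquad \theta(x)=\frac1K+\frac\kappa2\sum_cw_cm_c(x).$$
Let $Q^{(t)}(x,s)=Q_z$, where $z_v>0$ solves $z_v-1/z_v=\phi_v(x,s)/\theta(x)$.
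3. Draw $s_t\sim\pi_0(x_t)$ and put $q=Q^{(t)}(x_t,s_t)$. Add $\sum_vq(v)(s_t-v)(y_t-v)$ to $Z_0$. Add $c(x_t)q(v)(y_t-v)$ to each $Z_{c,v}$, and $e_c(x_t)$ to each $E_c$.

**Output:** the score $\hat\pi$ that, on input $x$, draws a uniform round $t$ and $s\sim\pi_0(x)$, and returns a draw from $Q^{(t)}(x,s)$.

Each round takes $O(K|\mathcal C|)$ operations, in addition to evaluating the input functions.

**Theorem 3.** *For every input sample, $\hat\pi$ is $(L_0+24L/\kappa)$-fair on all of $\mathcal X$. Suppose that the examples are i.i.d. from $P$ and that $n\ge200\,\varepsilon^{-2}\ln(N/\delta)$, where $0<\delta<1$. Then, with probability at least $1-\delta$, we have $R(\hat\pi)\le R(\pi_0)+2\varepsilon$ and*
$$\mathrm{Cal}_c(\hat\pi)\le \mathsf E|c-g_c|+4\kappa\,\mathsf Em_c+\varepsilon\qquad\text{for all }c\in\mathcal C.$$
*If $c$ is $\{0,1\}$-valued, the right side is at most $5\,\mathsf E|c-g_c|+\varepsilon$.*

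The sample size is $O(\varepsilon^{-3}+\varepsilon^{-2}\ln(|\mathcal C|/\delta))$, independently of the metric. Collina et al. (2026) prove that multicalibration to error $\varepsilon$ needs $\widetilde\Omega(\varepsilon^{-3})$ examples, even for randomized scores, polylogarithmically many groups and no Lipschitz constraint. Individual fairness therefore leaves the optimal exponent unchanged.

## 5 Deterministic Scores

For a deterministic score $p:\mathcal X\to[0,1]$, the natural requirement is $|p(x)-p(x')|\le L\,d(x,x')$. The mean of every $L$-fair score satisfies it. The trade-off now has a different exponent.

**Theorem 4.** *(i) Let $\mathcal G$ be a finite family and suppose that $\rho_{\mathcal G}(L)<\rho\le1$. For every distribution of the labels, there is an $L$-Lipschitz deterministic score $p$ with*
$$\max_{G\in\mathcal G}\mathrm{Cal}_G(p)\le C\sqrt{\rho\,\ln\frac{2+\ln|\mathcal G|}{\rho}},$$
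*where $C$ is an absolute constant.*

*(ii) For every $k\ge1$, there are a distribution on $\mathbb R\times\{0,1\}$ and a family $\mathcal G$ of $k+1$ intervals with $\rho_{\mathcal G}(1)\le4/k^2$ such that every $\Lambda$-Lipschitz deterministic score, for $\Lambda\ge1$, has*
$$\max_{G\in\mathcal G}\mathrm{Cal}_G(p)\ge\frac1{500\,\Lambda k}.$$

In the instance of (ii), a $25$-fair randomized score has error $O(k^{-2})$, while every $25$-Lipschitz deterministic score has error $\Omega(k^{-1})$. The lower bound uses the unbinned error of Definition 2.

The proof of (i) fixes independent random seeds on cells of small mass. This device appears in Cotter, Gupta, and Narasimhan (2019), and related constructions have been used for metric fairness (Wu, Chen, and Liu 2022) and multicalibration (Noarov and Roth 2026). We couple the draws of similar individuals by exponential clocks (Buchbinder, Naor, and Schwartz 2013).

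## 6 Examples

### 6.1 Groups with Regular Boundaries

Let $r_G(x)$ be the distance from $x$ to the opposite side of $G$, and suppose that $P_x(r_G\le t)\le Bt$ for all $t$. The function $f(x)=\frac L2\big(d(x,G^c)-d(x,G)\big)$ is $L$-Lipschitz. Hence $g=1/(1+e^{-f})$ is $L$-fair, and
$$\rho_G(L)\le\mathsf E\,e^{-Lr_G/2}\le 2B/L.$$

In Example 1, take the uniform distribution on $[0,1]^k$, the $\ell_\infty$ metric and all groups $\{x_j\ge t\}$. Then $B=2$.

For a lower bound, pair each $x\in G=\{x_1\ge1/2\}$ with its reflection $x'$ in the boundary. Every $L$-fair classifier has $1-g(x)+g(x')\ge e^{-Ld(x,x')}$, and integration gives $\rho_G(L)\ge(1-e^{-L})/(2L)$. Therefore $M_{\mathcal G}(L)=\Theta(1/L)$ for $L\ge1$, with constants independent of $k$.

### 6.2 Attributes That Are Not Features

Suppose that a protected attribute is hidden from the score and is independent of $y$ given $x$. Let $c(x)$ be its conditional probability. The calibration error among people with the attribute is then $\mathrm{Cal}_c$.

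If each $c\in\mathcal C$ is $\lambda$-fair and $L\ge24\lambda$, apply Theorem 3 with $g_c=c$, a constant reference score and $\kappa=24\lambda/L$. The resulting score is $L$-fair and has error at most $48\lambda/L+\varepsilon$ for every attribute.

## 7 Summary

Up to constants, the guaranteed multicalibration error of individually fair scores equals the error of recognizing a single group fairly. One randomized score attains this bound for all groups while preserving accuracy, and for finite families it can be learned efficiently. Deterministic scores lose a square root in the worst case.

The characterization is a worst case over labels, and particular labels may permit smaller error. Theorems 1 and 4(i) are existence results. The best constants and the extension to more than two outcomes remain open.

## Appendix A: Proof of Lemma 1

### A.1 Construction

Consider a dyadic interval $I=[l,r]\subseteq[0,1]$ of length $|I|\ge1/K$. Put
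$$a_I=1/z_l,\qquad b_I=z_r,\qquad D(I)=a_I+b_I,$$
with the conventions $a_I=0$ if $l=0$ and $b_I=0$ if $r=1$. Then $D([0,1])=0$, and $D(I)>0$ for every other $I$. A small value of $D(I)$ indicates that $z_v-1/z_v$ changes clearly from positive to negative across $I$.

Let $\mathcal T$ be the set of dyadic intervals of length at least $2/K$. For $I\in\mathcal T$, define
$$H(I)=2D(I)+\sum_{\substack{J\text{ a half of }I\\|J|>1/K}}\frac{|J|}{D(J)},\qquad W(I)=\frac1{136+H(I)^4/|I|^2}.$$
The distribution $Q_z$ is the law of the following three-stage draw.

1. Choose $I\in\mathcal T$ with probability proportional to $W(I)$.
2. Choose a half $J$ of $I$ with probability proportional to $1/D(J)$.
3. Return the left endpoint of $J$ with probability $a_J/D(J)$, and otherwise return its right endpoint.

The points 0 and 1 are never returned, and every point of $\Gamma$ has positive probability. There are $K-1$ intervals in $\mathcal T$, so $Q_z$ is computed in $O(K)$ operations.

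### A.2 Proof of (a)

When $z$ is replaced by $z'$, each nonzero $a_I$, $b_I$, $D(I)$ and $H(I)$ changes by a factor in $[e^{-u},e^u]$. So $W(I)$ changes by a factor in $[e^{-4u},e^{4u}]$. After normalization, the probabilities in the three stages change by factors of at most $e^{8u}$, $e^{2u}$ and $e^{2u}$. Summing over the ways of returning $v$ proves (a).

### A.3 Proof of (b)

Write $F(v)=(z_v-1/z_v)(y-v)$. We bound its mean one stage at a time.

*Stage 3.* Fix $J=[l,r]$ and drop the subscript $J$. If $l>0$, the left endpoint contributes
$$\frac aD\Big(\frac1a-a\Big)(y-l)=\frac{(1-a^2)(y-l)}D\le\frac{y-l+a^2}D.$$
If $l=0$, it contributes zero, and the same upper bound holds because $y\ge0$. Symmetrically, the right endpoint contributes at most $(r-y+b^2)/D$. Since $a^2+b^2\le D^2$,
$$\mathsf E[F\mid J]\le\frac{|J|}{D(J)}+D(J).\tag{1}$$

*Stage 2.* Let $I$ have midpoint $m$, left half $J_1$ and right half $J_2$. Then $D(J_1)\le D(I)+z_m$ and $D(J_2)\le D(I)+1/z_m$. The smaller of these is at most $D(I)+1$, so
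$$\mathsf E[D(J)\mid I]=\frac2{1/D(J_1)+1/D(J_2)}\le2D(I)+2.$$
If $|J|>1/K$, the first term of (1) is included in $H(I)$. If $|J|=1/K$, we use the hypothesis, which gives $z_v\le K+1$ and $1/z_v\le K+1$. Since $J$ has an endpoint in $\Gamma$, we get $|J|/D(J)\le(K+1)/K\le9/8$. In both cases,
$$\mathsf E[F\mid I]\le H(I)+25/8.\tag{2}$$

*Stage 1.* Let $I^*$ be a shortest interval in $\mathcal T$ with $D(I^*)\le|I^*|^{1/2}$. One exists because $[0,1]$ qualifies. Each half $J$ of $I^*$ with $|J|>1/K$ belongs to $\mathcal T$, and so $D(J)>|J|^{1/2}$. Hence
$$H(I^*)\le(2+\sqrt2)\,|I^*|^{1/2}.$$
As $(2+\sqrt2)^4<136$, we have $W(I^*)\ge1/272$. On the other hand,
$$\sum_{I\in\mathcal T}W(I)H(I)^4\le\sum_{I\in\mathcal T}|I|^2\le2.$$
Thus $\mathsf EH(I)^4\le544$, and $\mathsf EH(I)\le544^{1/4}<4.85$. By (2), $\mathsf EF<8$. ∎

## Appendix B: Proof of Theorem 3

### B.1 Individual Fairness

Fix a round, a value $s$, a grid point $v$ and two points $x,x'$. Put $\Delta=L\,d(x,x')$, and mark quantities evaluated at $x'$ with a prime.

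For an $L$-fair classifier with $g\le g'$, we have both $g'-g\le(e^\Delta-1)g$ and $g'-g\le(e^\Delta-1)(1-g')$. By symmetry, every $c$ satisfies
$$|g_c-g_c'|\le(e^\Delta-1)\min(m_c,m_c').$$
Also $e^{-\Delta}m_c\le m_c'\le e^\Delta m_c$. After exchanging $x$ and $x'$ if necessary, it follows that
$$\theta'=e^\tau\theta\ \text{ for some }\tau\in[0,\Delta],\qquad|\phi_v-\phi_v'|\le\frac2\kappa(e^\Delta-1)\,\theta.\tag{3}$$

We have $\ln z_v=\operatorname{arsinh}(\phi_v/2\theta)$. First replace $\theta$ by $\theta'$. This changes $\ln z_v$ by at most $\tau$, since its derivative with respect to $\ln\theta$ has absolute value at most one.

Next replace $\phi_v$ by $\phi_v'$, and let $u$ be the absolute value of the resulting change. The inequality $|\sinh A-\sinh B|\ge2\sinh(|A-B|/2)$ and (3) give
$$2\sinh\frac u2\le\frac{(e^\Delta-1)e^{-\tau}}\kappa\le\frac{e^{\Delta-\tau/2}-e^{-\tau/2}}\kappa\le\frac2\kappa\sinh\Big(\Delta-\frac\tau2\Big)\le2\sinh\frac{\Delta-\tau/2}\kappa.$$
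The third inequality uses $\tau\le\Delta$. The fourth uses $\kappa\le1$ and the convexity of $\sinh$ on $[0,\infty)$. Therefore
$$|\ln z_v-\ln z'_v|\le\tau+\frac{2\Delta-\tau}\kappa\le\frac{2\Delta}\kappa.$$

By Lemma 1(a), $x\mapsto Q^{(t)}(x,s)$ is $24L/\kappa$-fair. Integrating over $s\sim\pi_0(x)$ adds at most $L_0$ to the fairness constant, and averaging over $t$ preserves it.

### B.2 Calibration and Accuracy

Introduce a test indexed by 0, and a test for each pair $(c,\sigma)\in\mathcal C\times\{\pm1\}^\Gamma$. There are at most $N$ tests. With $q=Q^{(t)}(x_t,s_t)$, define their gains in round $t$ by
$$U_t(0)=\sum_vq(v)(s_t-v)(y_t-v),$$
$$U_t(c,\sigma)=c(x_t)\sum_vq(v)\sigma_v(y_t-v)-e_c(x_t).$$
All gains lie in $[-4,1]$.

Hedge weights each test in proportion to the exponential of $\eta$ times its past total gain. Under these weights, test 0 has mass $w_0$, the tests for $c$ have total mass $w_c$, and the conditional mean of $\sigma_v$ given $c$ is $\bar\sigma_{c,v}$.

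Since $|\phi_v|\le1$ and $\theta\ge1/K$, Lemma 1(b) applies. The weighted average gain in round $t$ is therefore at most
$$\sum_vq(v)\phi_v(y_t-v)+\sum_cw_c\big(|c-g_c|-e_c\big)\ \le\ 8\theta-4\kappa\sum_cw_cm_c\ =\ \frac8K,$$
where all functions are evaluated at $(x_t,s_t)$.

For gains in an interval of length 5, the regret of Hedge is at most $\ln N/\eta+25\eta n/8=5\sqrt{n\ln N/2}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). So every test has average gain at most $8/K+5\sqrt{\ln N/(2n)}$.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ every test satisfies
$$\frac1n\sum_{t=1}^n\mathsf E[U_t\mid\text{earlier rounds}]\le\frac8K+10\sqrt{\frac{\ln(N/\delta)}{2n}}\le\varepsilon.$$
The rule $Q^{(t)}$ depends only on earlier rounds. Hence the left side is the expected gain of the test against $\hat\pi$ under $P$.

Maximizing over $\sigma$ gives $\mathrm{Cal}_c(\hat\pi)\le\mathsf Ee_c+\varepsilon$. Test 0 gives $\mathsf E[(s-S)(y-S)]\le\varepsilon$, and the risk bound follows from
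$$(S-y)^2\le(s-y)^2+2(s-S)(y-S).$$
Finally, $m_c\le|c-g_c|$ when $c$ is $\{0,1\}$-valued. ∎

## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

### C.1 Proof of Theorem 1

Let $\mathcal F_\Lambda$ be the set of $\Lambda$-fair maps from $\mathcal X$ to distributions on $[0,1]$. These maps are Lipschitz in total variation, so they are measurable. Give $\mathcal F_\Lambda$ the topology of pointwise weak convergence.

Fairness is equivalent to the closed conditions
$$\int\psi\,d\pi(x)\le e^{\Lambda d(x,x')}\int\psi\,d\pi(x')\qquad\text{for all }x,x'\text{ and continuous }\psi\ge0.$$
By Tychonoff's theorem, $\mathcal F_\Lambda$ is compact.

If $\psi(s,y)$ is continuous in $s$, the functional $\pi\mapsto\mathsf E[1_G(x)\psi(S,y)]$ is continuous on $\mathcal F_\Lambda$. To see this, use separability to cover all but mass $\gamma$ by finitely many balls of radius $\gamma$. Discard the uncovered part, and replace $\pi(x)$ by its value at the center of the first ball containing $x$. The resulting functional is continuous, and it converges to the original one uniformly on $\mathcal F_\Lambda$ as $\gamma\to0$.

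In particular, $R$ is continuous. The quantity $\mathrm{Cal}_G$ is the total variation norm of a signed measure on $[0,1]$. The supremum in Definition 2 can thus be restricted to continuous $\sigma$, which shows that $\mathrm{Cal}_G$ is lower semicontinuous.

Let $\pi_0$ minimize $R$ on $\mathcal F_L$. For each group $G$ and each $\gamma>0$, the set
$$\{\pi\in\mathcal F_{25L}:\ R(\pi)\le R(\pi_0)+\gamma,\ \ \mathrm{Cal}_G(\pi)\le5\rho_G(L)+\gamma\}$$
is closed. Any finitely many of these sets have a common point. This follows from Theorem 3 with $\kappa=1$, $L_0=L$, $\delta=1/2$, nearly optimal classifiers $g_G$ and sufficiently small $\varepsilon$.

By compactness, all the sets have a common point $\pi^*$. It is calibrated because $\rho_{\mathcal X}(L)=0$. ∎

### C.2 Proof of Theorem 2

If $\pi$ is $L$-fair, then $g(x)=\mathsf E[S\mid x]$ is an $L$-fair classifier. For $y=1_G(x)$, this gives
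$$\rho_G(L)\le\mathsf E[1_G(1-S)]+\mathsf E[1_{G^c}S]=2\,\mathsf E[1_G(y-S)]-\mathsf E[y-S].\tag{4}$$
The right side is at most $2\,\mathrm{Cal}_G(\pi)+\mathrm{Cal}_{\mathcal X}(\pi)$. Taking the supremum over $G\in\mathcal G$ proves the lower bound on $M_{\mathcal G}$. The upper bound is Theorem 1 applied with $L/25$. ∎

### C.3 Proof of Corollary 1

The means $\mu$ and $\mu_i$ lie in $[b_0-a,b_0+a]$. Expand $f_\alpha$ to second order at 1. The linear terms cancel, so $V$ is within constant factors of $\sum_iP_x(G_i)(\mu_i-\mu)^2$.

For $\pi^*$ we have $\mu=b_0$ and $|\mu_i-\mu|\le a\,\mathrm{Cal}_{G_i}(\pi^*)/P_x(G_i)$. Also, every score with $\mathsf ES=\mathsf Ey$ has $I_2=a^2R/(2b_0^2)$. Part 1 now follows from Theorem 1.

For part 2, the sum equals $P_x(G)P_x(G^c)(\mu_{G^c}-\mu_G)^2$. By (4),
$$\mu_{G^c}-\mu_G=a\big(\mathsf E[S\mid G^c]+\mathsf E[1-S\mid G]\big)\ge a\rho_G(L).\qquad∎$$

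## Appendix D: Proof of Theorem 4

### D.1 The Upper Bound

Put $\ell=\ln((2+\ln|\mathcal G|)/\rho)$ and $\varepsilon=\sqrt{\rho\ell}$. We may assume $\varepsilon<1/8$, since calibration error never exceeds one. Let $K$ be the least power of two with $K\ge1/\varepsilon$, and set
$$N=|\mathcal G|2^K,\qquad\zeta=\frac{\varepsilon^2}{2\ln(4N)}.$$
Then $\ln(1/\zeta)=O(\ell)$.

Call $x,x'$ *close* if $d(x,x')\le1/L$. For each $G$, choose an $L$-fair classifier $g_G$ with error at most $\rho$, and let $B_G=\{|g_G-1_G|>1/4\}$. Then $P_x(B_G)\le4\rho$. Close points outside $B_G$ lie on the same side of $G$, since otherwise $g_G$ would change by a factor of at least $3>e$.

*Step 1: a partition.* Start with the single cell $\mathcal X$. Call a cell *heavy* if its mass exceeds $\zeta$, and *light* otherwise. As long as some $G\in\mathcal G$ satisfies
$$\sum_{A\text{ heavy}}\min\{P_x(A\cap G),P_x(A\setminus G)\}>\varepsilon,\tag{5}$$
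split all cells by $G$.

Whenever a point falls in the smaller part of a heavy cell, the mass of its cell at least halves. This happens to each point at most $1+\log_2(1/\zeta)$ times. Hence the process stops after $O(\ell/\varepsilon)$ steps.

Let $B$ be the union of the sets $B_G$ over the groups used. Then $P_x(B)=O(\rho\ell/\varepsilon)=O(\varepsilon)$, and close points outside $B$ share a cell. Let $T$ be the union of the light cells.

*Step 2: a random function for the light cells.* Fix a distribution over tests $(G,\sigma)\in\mathcal G\times\{\pm1\}^\Gamma$. Let $\phi_v(x)$ be the mean of $\sigma_v1_G(x)$, and let $\beta(x)$ be the probability that $x\in B_G$. Thus $\mathsf E\beta\le4\rho$.

Define the rule $Q^x=Q_z$, where $z_v-1/z_v=K\phi_v(x)$. Lemma 1(b) gives $\sum_vQ^x(v)\phi_v(x)(y-v)\le8/K$ for all $x,y$. Multiply by $1_T$ and integrate. Since there are finitely many tests, the minimax theorem yields a finite mixture of such rules with
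$$\mathsf E[1_{G\cap T}\,\sigma_S\,(y-S)]\le9/K\qquad\text{for all }(G,\sigma).\tag{6}$$

Draw one rule from this mixture, and draw independent standard exponential variables $\xi_v$, $v\in\Gamma$. Let $q(x)$ be the first minimizer of $\xi_v/Q^x(v)$. Given the rule, $q(x)$ has law $Q^x$.

Call $x$ *safe* if every other ratio exceeds the minimum by a factor greater than $\lambda=e^{24K\beta(x)}$. This has probability
$$\sum_v\frac{Q^x(v)}{Q^x(v)+\lambda(1-Q^x(v))}\ge\frac1\lambda\ge1-24K\beta(x).$$
The expected mass of unsafe points is therefore at most $96K\rho$.

Suppose that $x,x'$ are close and safe, with $\beta(x)\ge\beta(x')$. Then $|\phi_v(x)-\phi_v(x')|\le\beta(x)+\beta(x')$, so $|\ln z_v-\ln z_v'|\le K\beta(x)$. By Lemma 1(a), each ratio changes by a factor of at most $e^{12K\beta(x)}$ in either direction. Since $x$ is safe, $q(x)=q(x')$.

*Step 3: fixing the randomness.* On each light cell, let $\tilde p$ be an independent copy of $q$, and define safety by that copy. On each heavy cell $A$, let $\tilde p=\mathsf E[y\mid A]$ and call all points safe.

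For a fixed test, $\mathsf E[1_{G\cap T}\,\sigma_{\tilde p}\,(y-\tilde p)]$ is a sum of independent contributions from the light cells. The contribution of $A$ has absolute value at most $P_x(A)$, and $\sum_{A\text{ light}}P_x(A)^2\le\zeta$. By (6) and Hoeffding's inequality, the sum exceeds $9/K+\varepsilon$ with probability at most $e^{-\varepsilon^2/(2\zeta)}=1/(4N)$.

By Markov's inequality, the unsafe mass exceeds $192K\rho$ with probability at most $1/2$. Fix an outcome in which none of these events occurs. The unsafe mass is then $O(\varepsilon)$.

On a heavy cell $A$, the score is constant and $y-\tilde p$ has mean zero. Its contribution to $\mathrm{Cal}_G$ is thus at most $\min\{P_x(A\cap G),P_x(A\setminus G)\}$. Since (5) fails for the final partition, $\mathrm{Cal}_G(\tilde p)\le9/K+2\varepsilon$ for every $G\in\mathcal G$.

*Step 4: extension.* On the safe points outside $B$, the function $\tilde p$ agrees on close pairs and takes values in $[0,1]$. It is therefore $L$-Lipschitz there. Extend it to $\mathcal X$ by McShane's theorem and clip to $[0,1]$, obtaining $p$.

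The scores $p$ and $\tilde p$ differ on mass $O(\varepsilon)$. By Definition 2, changing a score on mass $m$ changes its calibration error by at most $2m$. Hence $\mathrm{Cal}_G(p)=O(\varepsilon)$ for all $G\in\mathcal G$. ∎

### D.2 The Lower Bound

Let $J_i=[2ik,2ik+k]$ for $i=1,\dots,k$. With probability $1/2$, let $y=0$ and let $x$ be the left endpoint of a uniformly chosen $J_i$. Otherwise let $y=1$ and let $x$ be uniform on $\bigcup_iJ_i$. The continuous part of $P_x$ has density $1/(2k^2)$ on this union. Let $G_i$ be the right half of $J_i$, and let $\mathcal G=\{\mathbb R,G_1,\dots,G_k\}$.

Let $f_i$ be the signed distance to the boundary of $G_i$, positive inside. The classifier $1/(1+e^{-f_i})$ is $1$-fair and has pointwise error at most $e^{-|f_i|}$. All atoms are at distance at least $k/2$ from $G_i$, so
$$\rho_{G_i}(1)\le\frac4{2k^2}+\frac{e^{-k/2}}2\le\frac4{k^2}.$$

Let $p$ be $\Lambda$-Lipschitz. We may assume that all its calibration errors on $\mathcal G$ are at most $1/(100k)$, since otherwise the claim holds.

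Each $G_i$ has mass $1/(4k)$ and label 1, so the mean of $p$ on $G_i$ is at least $0.96$. These groups contribute at least $0.24$ to $\mathsf Ep$, while $\mathsf Ep\le0.51$. Hence the mean of $p$ over the atoms is at most $0.54$, and at least $k/4$ atoms have $p\le0.72$.

Let $A$ be the interval $(0.72,0.92)$ with the finitely many values of $p$ at atoms removed. By continuity, $p$ takes every value in $A$ on each of the corresponding intervals $J_i$. Since $p$ is $\Lambda$-Lipschitz, $J_i\cap p^{-1}(A)$ has Lebesgue measure at least $0.2/\Lambda$ for each such $i$.

Almost surely, $p(x)\in A$ implies $y=1$ and hence $y-p(x)\ge0.08$. Taking $\sigma=1_A$ in Definition 2 gives
$$\mathrm{Cal}_{\mathbb R}(p)\ge0.08\cdot\frac k4\cdot\frac{0.2}\Lambda\cdot\frac1{2k^2}=\frac1{500\,\Lambda k}.\qquad∎$$
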